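\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Dim}{Dim}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\range}{range}

\begin{document}
\title{A sharp threshold for super-resolution of random wavelet-sparse images}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Super-resolution of a single image can be posed as compressive sensing with a matrix that synthesizes the image from wavelets, filters it and downsamples it. This matrix is deterministic and highly coherent. We determine how many nonzero coefficients it can recover when the filter removes all aliasing and the image is random. The supports in different cells of the wavelet grid are i.i.d., with any dependence, such as trees, inside a cell. The nonzero values are i.i.d.\ and centered, with bounded density and finite fourth moment. Suppose that the passband is a cube, and that the probability of a nonzero coefficient depends only on the scale and does not grow towards fine scales. Then, for compactly supported orthonormal wavelets of fixed depth in any dimension, large images can be stably recovered if the limiting ratio of nonzero coefficients to measurements is below one, and cannot if it is above one. No matrix of the same rank has a better threshold. The same threshold holds for general passbands if all coefficients are equally likely to be nonzero, and for arbitrary probabilities in one dimension if the passband is an interval. Stability means that the mean square error tends to zero with the noise; we obtain no rate.
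\end{abstract}

\section{Introduction}

Suppose that an image $x$ with $N$ pixels is blurred by a filter $H$ and downsampled by a matrix $S$, and that $x=\Psi c$ has only $K$ nonzero coefficients in a wavelet basis $\Psi$. The low resolution image is
\[
y=\Phi c+\eta,\qquad \Phi=SH\Psi,
\]
where $\eta$ is noise. It contains $M=\operatorname{rank}\Phi$ independent measurements, for instance about $N/4$ when the resolution is halved in two directions. We ask how large $K$ can be if $x$ is to be stably recovered.

Chen, Divekar and Needell~\cite{CDN} studied this model. They pointed out that the columns of $\Phi$ are strongly correlated, so that the restricted isometry property fails. They proposed the Partial Inversion (PartInv) algorithm, and showed by experiment that it can recover coefficients concentrated on wavelet trees. Their theorem needs the columns on the support to be nearly orthogonal to the others, and they left the coherent case open. They also suggested that recovery is possible because an imperfect low pass filter lets some high frequencies through.

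The theory of recovery from low frequencies mostly concerns point sources. It assumes a minimum separation~\cite{CFG}, or a bound on the total or local number of sources~\cite{Don,DN,MC,Li,DB}. Guarantees for wavelet-sparse signals use measurements that reach the high frequencies: random filters~\cite{Rom}, Fourier samples drawn at all scales~\cite{KW,AHPR}, or random samples of a blur without a cutoff~\cite{AFST}. They lose logarithmic factors. From low frequencies alone, linear reconstruction is stable only down to the scale that matches the band~\cite{AHP}. For random signals the best possible threshold is $K/M=1$~\cite{WV}. It is attained by random matrices, and efficiently by spatially coupled ones~\cite{DJM}; see~\cite{JM} for numerical evidence with a more physical design. We know of no earlier sharp threshold for wavelet sparsity under a low pass filter.

{\bf Contribution.} We prove that an alias-free filter followed by uniform downsampling attains the threshold $K/M=1$ for the random images of Section~\ref{sec:corr}. The main case is a cubic passband, in any dimension, with coefficients whose probability of being nonzero depends only on the scale and does not grow towards fine scales. This allows wavelet trees and dense coarse scales. Two further cases cover general passbands with equal probabilities, and one-dimensional low pass filters with arbitrary probabilities. No incoherence or separation is assumed. The proof rests on a sharp uncertainty principle for random sets of wavelets. Thus a perfect low pass filter already has the optimal threshold. In contrast, downsampling after a finitely supported filter leaves an error floor whenever a cell can be fully active. Our stability statement is qualitative, and our decoder replaces the greedy selection of PartInv by exhaustive search, which can be confined to tiles of bounded size.

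{\bf Organization.} Section~\ref{sec:corr} sets up the model and shows how coherent it is. Section~\ref{sec:partinv} gives the decoder and the two theorems. Section~\ref{sec:ex} applies them to wavelet trees and shows why some hypotheses are needed. Section~\ref{sec:conc} lists open questions, and the appendices contain the proofs.

\section{Correlation Structure}\label{sec:corr}

{\bf The basis.} Fix $d,B\ge1$ and put $\Gamma=B\Z^d$. Let $\psi_1,\dots,\psi_{B^d}$ be real, finitely supported functions whose translates $\psi_{k,r}=\psi_r(\cdot-k)$, $k\in\Gamma$, form an orthonormal basis of $\ell^2(\Z^d)$. We call these translates \emph{atoms}. The atoms with a given $k$ form a \emph{cell}. Wavelets, wavelet packets and the block discrete cosine transform are examples.

The basis is a \emph{wavelet basis of depth $J$} if $B=2^J$ and each $\psi_r$ has a \emph{level} in $\{0,\dots,J\}$ with the following property. The closed span $V_l$ of the atoms of level at most $l$ has an orthonormal basis consisting of the translates by $2^{J-l}\Z^d$ of one finitely supported function $\varphi_l$. Level $0$ holds the scaling coefficients, and level $J$ is the finest. The usual Haar and Daubechies decompositions have this form.

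Images live on $\Z_n^d$, with $N=n^d$. Periodizing the atoms gives an orthogonal $N\times N$ matrix $\Psi$. We let $n\to\infty$ through multiples of $B$ and of the downsampling factor $m$, and keep everything else fixed.

{\bf The filter.} Write $\T^d=\R^d/\Z^d$ and $\hat x(\omega)=\sum_u x(u)e^{-2\pi i\omega\cdot u}$. The filter $H$ multiplies $\hat x$ by a bounded function $a$ with $a(-\omega)=\overline{a(\omega)}$. We assume that the \emph{passband} $\Omega=\{a\ne0\}$ is open, that its boundary has measure zero, and that $a$ is continuous on $\Omega$. The matrix $S$ keeps the pixels in $m\Z^d$. The filter is \emph{alias-free}, meaning that $\Omega\subseteq(-\frac1{2m},\frac1{2m})^d$. With $\delta=|\Omega|$ we then have
\begin{equation}\label{eq:gram}
\Phi^*\Phi=m^{-d}\,\Psi^*H^*H\Psi,\qquad M=(\delta+o(1))N.
\end{equation}
The ideal low pass filter has $\delta=m^{-d}$.

{\bf The image.} Each cell independently draws a subset of its atoms from a fixed, arbitrary law. These atoms are \emph{active}, and they form the support $T$. Let $p_r$ be the probability that $\psi_{k,r}$ is active, and let $p$ be the average of the $p_r$. Then $K=|T|=(p+o(1))N$ with probability tending to one. Given $T$, the values $c_i$, $i\in T$, are i.i.d.\ from a fixed law with mean zero, bounded density and finite fourth moment, for example $N(0,1)$. The other entries of $c$ are zero.

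To see how coherent $\Phi$ is, take a wavelet basis and two finest wavelets that differ by a shift of two pixels in the first coordinate. The correlation of their columns is a weighted average of $\cos4\pi\omega_1$ over $\Omega$, so it is at least $\cos(2\pi/m)$ for $m\ge2$. Now take the $j$th finite difference of $j+1$ consecutive such wavelets. On $\Omega$ the difference multiplies the transform by at most $(2\sin(\pi/m))^j$, while its coefficient vector has norm at least $2^j/\sqrt{j+1}$. For $m\ge3$ these columns therefore have a singular value that is exponentially small in $j$. If a cell can be fully active, runs of every length occur in $T$ with positive density. Thus even the columns on the true support are not uniformly well conditioned, however small $p$ is.

\section{Partial Inversion}\label{sec:partinv}

For an index set $I$, let $\Phi_I$ be the matrix of the corresponding columns. PartInv~\cite{CDN} alternates between choosing $I$ and inverting $\Phi_I$. Algorithm~\ref{alg} chooses $I$ once, and regularizes the inversion because of the small singular values found above.

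\begin{algorithm}[htbp]
\caption{Given $y$, a noise level $\sigma$ and a parameter $\lambda>0$, return an estimate $\hat c$}
\label{alg}
\begin{algorithmic}[1]
\STATE $I\leftarrow$ a smallest set with $\dist(y,\range\Phi_I)\le\sigma\sqrt N$ (the empty set if there is none)
\STATE $\hat c_I\leftarrow(\Phi_I^*\Phi_I+\lambda)^{-1}\Phi_I^*y$; set the other entries of $\hat c$ to zero
\end{algorithmic}
\end{algorithm}

We need one of the following conditions. Cubes have sides parallel to the axes.
\begin{itemize}
\item[(C1)] $d=1$ and $\Omega$ is an interval. The basis and the $p_r$ are arbitrary.
\item[(C2)] The basis is a wavelet basis, $\Omega$ is a cube, and every atom of level $l$ is active with probability $\pi_l$, where $\pi_0\ge\pi_1\ge\dots\ge\pi_J$.
\item[(C3)] All the $p_r$ are equal. The basis and $\Omega$ are arbitrary.
\end{itemize}
None of them restricts the dependence between atoms in the same cell.

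\begin{theorem}\label{main}
Assume the model of Section~\ref{sec:corr} and one of {\rm(C1)--(C3)}.
\begin{enumerate}
\item[(i)] If $p<\delta$, then for every $\epsilon>0$ there are $\sigma,\lambda>0$ such that, for all large $n$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\E\sup_{\|\eta\|_2\le\sigma\sqrt N}\|\hat c-c\|_2^2\le\epsilon N.
\end{equation}
With a possibly smaller $\sigma>0$, the bound is also attained by a decoder that uses $O(N\log N)$ arithmetic operations. The implied constant depends on $\epsilon$ and on the model.
\item[(ii)] If $p>\delta$, there is $\epsilon>0$ such that every decoder has $\|\hat c-c\|_2^2>\epsilon N$ with probability tending to one. This holds even if $\eta=0$, the decoder is given $T$, and $\Phi$ is replaced by any matrix of rank $M$.
\end{enumerate}
\end{theorem}

The main step is an uncertainty principle on the infinite lattice. Draw $T$ in the same way on all of $\Z^d$, and let $E_T\subseteq\ell^2(\Z^d)$ be the closed complex span of the active atoms.

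\begin{theorem}\label{up}
Let $A\subseteq\T^d$ be measurable, and assume one of {\rm(C1)--(C3)} with $A$ in place of $\Omega$. If $p\le|A|$, then almost surely no nonzero $x\in E_T$ has $\hat x=0$ almost everywhere on $A$. If $p>|A|$, then almost surely such an $x$ exists.
\end{theorem}

\noindent{\bf Remarks.}

{\bfseries 1.} In the diagram of $\rho=K/M$ against $\delta=M/N$ used in~\cite{CDN}, the boundary of the recoverable region is the line $\rho=1$. The noise may be adversarial, so it can absorb a small non-sparse part of the image. Since $\Psi$ is orthogonal, \eqref{eq:main} also bounds the error in the image.

{\bfseries 2.} The noise level $\sigma$ does not depend on the image size. However, the proof uses a zero-one law and gives no estimate of $\sigma$ in terms of $\epsilon$. The constant in the running time includes an exhaustive search on a tile, and we do not claim that the decoder is practical.

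{\bfseries 3.} The proof also gives two sufficient conditions outside (C1)--(C3). Part (i) holds for any basis and passband in the model if $\max_rp_r<\delta$. In (C2), it is enough that $\Omega$ contain a cube of volume greater than $p$.

{\bfseries 4.} The pixel basis is a special case, but it is not our concern here. For point sources one can multiply by a narrow-band function without enlarging the support, and products of this kind drive the arguments of~\cite{MC,Li}. Such multiplication destroys wavelet sparsity. Our substitute is Lemma~\ref{translate}: translating the passband does not change the dimension, per pixel, of the space of sparse images that it annihilates. Sliding the passband in small steps then produces a subspace that does not depend on any single atom, and is therefore deterministic. What remains is a dimension count for deterministic periodic subspaces, and only this count uses (C1)--(C3).

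{\bfseries 5.} Several of the tools have precedents. Small translations appear in the uncertainty principle of Amrein and Berthier~\cite{AB}. Linnell~\cite{Lin} used von Neumann algebras to prove linear independence of time-frequency translates. Symmetry and a threshold phenomenon show that Reed--Muller codes achieve erasure capacity~\cite{KKM}. The volume and union bounds of Appendix~\ref{app:main} are of the kind used in analog compression~\cite{WV}.

\section{Examples}\label{sec:ex}

\subsection{Coefficients Concentrated on Wavelet Trees}

The experiments of~\cite{CDN} divide the coefficients of a $32\times32$ patch into $49$ sets, $48$ of them quadtrees, and activate whole sets. If each cell does this and all sets are equally likely, then (C3) holds, and the threshold is $K/M=1$ for every filter in our model.

Photographs have many more large coefficients at coarse scales. A simple model in the spirit of~\cite{CNB} is the following, with $d=2$. The scaling coefficients are always active. Each of the three roots in a cell is active with probability $q$, and so is each child of an active node. Then $\pi_l=q^l$, and (C2) holds for the ideal low pass filter. The condition $p<\delta$ reads
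\[
1+3q\sum_{l=0}^{J-1}(4q)^l<4^J/m^2 .
\]
For $J=5$ and $m=2$ the critical value of $q$ lies between $0.73$ and $0.74$. Near that value, about two thirds of the active coefficients are at the finest level, whose nominal frequency band lies outside the passband.

\subsection{Sensitivity to Orientation}

In two dimensions the inequality $p<\delta$ alone is not sufficient. Take separable wavelets with $J=2$ and the ideal filter with $m=3$, so that $\delta=1/9$. Activate the scaling coefficients and one of the three orientations at level $1$, each coefficient with probability $3/4$, and nothing else. Then $p=3/32<\delta$. All active atoms lie in a tensor product of spaces of dimensions $n/2$ and $n/4$, on which $SH$ has rank at most $(n/3)(n/4)=N/12$. Since $3/32>1/12$, the kernel of $\Phi_T$ has dimension proportional to $N$. By the last paragraph of Appendix~\ref{app:main}, recovery is impossible.

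\subsection{Short Filters}

Now let $H$ have a fixed, finitely supported kernel, as in~\cite{CDN}. Let $S$ be any periodic sampling pattern of density $\delta_S<1$. Images supported in a cube of side $\ell$ form a space of dimension $\ell^d$, and they affect at most $(\delta_S+o(1))\ell^d$ samples. Hence $SH$ annihilates a nonzero finitely supported image, which is a combination of finitely many atoms. It also annihilates the translates of this image by common periods of $S$ and $\Psi$.

If a cell is fully active with positive probability, a positive density of disjoint translates use only active atoms. Again $\ker\Phi_T$ has dimension proportional to $N$. So large images have an error floor, possibly very small, even without noise and however small $p$ is.

\section{Conclusion and Future Work}\label{sec:conc}

For random sparse images satisfying (C1), (C2) or (C3), the coherence caused by alias-free filtering and downsampling does not reduce the density of coefficients that can be stably recovered. Three questions remain. The first is the rate at which the error decreases with the noise. The second is the threshold for filters that are neither alias-free nor finitely supported, such as a Gaussian blur. The third is how close a practical method, such as the greedy PartInv iteration, can come to $K/M=1$.

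\appendix

\section{Proof of Theorem~\ref{up}}

In this appendix all subspaces are closed: sums and images of subspaces are replaced by their closures. We write $P_W$ for the orthogonal projection onto a subspace $W$. For $A\subseteq\T^d$, we write $P_A$ for the projection that multiplies $\hat x$ by $1_A$. Put
\[
G(A,T)=E_T\cap\ker P_A .
\]

We measure subspaces by their dimension per pixel. Consider a probability space on which $\Gamma$ acts preserving the measure, such as that of countably many independent copies of $T$. A random operator, subspace or set of atoms is \emph{stationary} if shifting the sample point shifts it accordingly. The stationary operators of bounded norm form a von Neumann algebra with the faithful normal trace
\[
\Tr X=B^{-d}\sum_{r}\E\langle X\psi_r,\psi_r\rangle .
\]
Equivalently, $\Tr X$ is the mean diagonal entry of $X$ in the pixel basis. On $\ell^2(\Z^d)^\ell$ we add the traces of the diagonal blocks. Put $\Dim W=\Tr P_W$, so that $\Dim E_T=p$ and $\Dim\range P_A=|A|$. We use the following standard facts about stationary subspaces and operators (see~\cite[Sec.~5]{AL} and~\cite{Luck}).
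\begin{itemize}
\item[(D1)] If $W\subseteq W'$ then $\Dim W\le\Dim W'$, with equality only if $W=W'$ almost surely. Also, $\Dim$ is continuous along increasing sequences.
\item[(D2)] $\Dim W=\Dim(W\cap\ker X)+\Dim XW$.
\item[(D3)] $\Dim(W\cap W')\le\Tr(P_WP_{W'})\le\Dim P_{W'}W$.
\end{itemize}
By (D2), changing $A$ on a set of measure $\epsilon$, or $T$ on a stationary set of density $\epsilon$, changes $\Dim G(A,T)$ by at most $\epsilon$.

It suffices to prove that $\Dim G(A,T)=0$ when $p<|A|$. The case $p=|A|<1$ follows by enlarging $A$ slightly, and the case $|A|=1$ is trivial. If $p>|A|$, then $\Dim G(A,T)\ge p-|A|>0$ by (D2), and $G(A,T)\ne\{0\}$ almost surely by ergodicity.

So let $p<|A|$, and choose a compact $A_0\subseteq A$ with $|A_0|>p$. Under (C1) or (C2), take $A_0$ to be a cube of rational side. We show that $\Dim G(A_0,T)=0$. We may assume that \emph{every subset of a cell has positive probability}. Indeed, replace the subset in each cell, with probability $\epsilon$, by a uniformly random one. This changes the dimension by at most $\epsilon$ and turns $p_r$ into $(1-\epsilon)p_r+\epsilon/2$, which preserves all hypotheses for small $\epsilon$.

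\subsection*{Step 1: Translating the passband}

\begin{lemma}\label{translate}
Let $T_1,\dots,T_\ell$ be any stationary sets of atoms, and let $E=E_{T_1}\oplus\dots\oplus E_{T_\ell}$. Let $X$ be a Fourier multiplier on $\ell^2(\Z^d)^\ell$ whose (possibly rectangular) matrix symbol $X(\omega)$ takes finitely many values. Let $X_\theta$ have symbol $X(\omega-\theta)$. Then $\nu(\theta)=\Dim(E\cap\ker X_\theta)$ does not depend on $\theta\in\T^d$.
\end{lemma}

\begin{proof}
By (D2), $|\nu(\theta)-\nu(\theta')|\le\Dim\range(X_\theta-X_{\theta'})$. This is at most $\ell$ times the measure of the set where the two symbols differ, which tends to zero as $\theta'\to\theta$. So $\nu$ is continuous. It suffices to show that $\nu(\theta)\le\nu(0)$ for $\theta$ on a coordinate axis, since the same statement then applies to every translate of $X$. Let $\theta=(t,0,\dots,0)$ and $z=e^{-2\pi it}$.

After relabeling the cells, all $\psi_r$ are supported in $[0,\Delta]^d$ for an integer $\Delta\ge1$. Multiplication by $z^{u_1}$ factors as $U(z)D(z)$, where
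\[
D(z)\psi_{k,r}=z^{k_1}\psi_{k,r},\qquad (U(z)\psi_{k,r})(u)=z^{u_1-k_1}\psi_{k,r}(u).
\]
Let these operators act on each of the $\ell$ components. Then $\ker X_\theta=\ker XU(z)D(z)$. The unitary $D(z)$ preserves $E$, commutes with the shifts in $\Gamma$ up to scalars, and is diagonal in the basis of atoms. It therefore maps stationary subspaces to stationary subspaces of the same dimension. Hence
\[
\nu(\theta)=\Dim(E\cap\ker Q(z)),\qquad Q(z)=XU(z).
\]
Here $Q(z)$ is a polynomial in $z$ of degree at most $\Delta$, with bounded stationary coefficients.

Let $W$ be the orthogonal complement of $E\cap\ker Q(1)$ in $E$, so that $Q(1)$ is injective on $W$. Put $W_z=W\cap\ker Q(z)$. Then $\nu(\theta)\le\nu(0)+\Dim W_z$. For distinct $z_1,\dots,z_q$, we claim that the map
\[
W_{z_1}\oplus\dots\oplus W_{z_q}\to W^\Delta,\qquad (g_1,\dots,g_q)\mapsto\Big(\sum_j z_j^{\,s}g_j\Big)_{0\le s<\Delta}
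\]
is injective. Suppose that $(g_j)$ is in its kernel, and set $F(z)=\sum_jg_j/(z-z_j)$. Expanding at infinity gives $F(z)=O(|z|^{-\Delta-1})$. Therefore
\[
Q(z)F(z)=\sum_j\frac{Q(z)-Q(z_j)}{z-z_j}\,g_j
\]
is a polynomial that tends to zero at infinity, and so vanishes identically. If $F\ne0$, the first nonzero coefficient of its Laurent series at $z=1$ is a vector of $W$ annihilated by $Q(1)$. This is impossible. Thus $F=0$ and all $g_j=0$, which proves the claim.

By (D2), $\sum_j\Dim W_{z_j}\le\Delta\ell$ for any distinct $z_j$. Hence $\Dim W_z=0$ for all but countably many $z$, and $\nu(\theta)\le\nu(0)$ for all but countably many $t$. Continuity gives the inequality for all $t$.
\end{proof}

\subsection*{Step 2: A zero-one law}

Let $\mathcal F$ be the countable family of sets
\[
A_{s,\theta}=A_0+\theta+[-s,s]^d,\qquad s>0\text{ and }\theta\text{ rational}.
\]
Define
\[
\mathcal G(T)=\sum_{F\in\mathcal F}G(F,T),\qquad Y(T)=P_{A_0}\mathcal G(T).
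\]
We show that $Y(T)$ is almost surely equal to a fixed subspace $Y$.

For $F\in\mathcal F$, let $T[F]\subseteq T$ be the set of atoms that are not orthogonal to $G(F,T)$. It is stationary, and $G(F,T[F])=G(F,T)$. Applying Lemma~\ref{translate} to $T[F]$ and to $T$ gives
\[
\Dim G(F+\theta,T[F])=\Dim G(F,T[F])=\Dim G(F,T)=\Dim G(F+\theta,T).
\]
By (D1) the first and last spaces agree almost surely, so $T[F+\theta]\subseteq T[F]$. By symmetry these two sets are equal. Call a support $T$ \emph{regular} if, for each rational $s>0$, the set $T[A_{s,\theta}]$ is the same for all rational $\theta$. We have shown that $T$ is almost surely regular. Every subset of a cell has positive probability, so almost surely all finite modifications of $T$ are regular as well.

Let $T$ be regular and $i\in T$, and write $T^-=T\setminus\{i\}$. We claim that $Y(T)=Y(T^-)$. It is enough to show that $P_{A_0}g\in Y(T^-)$ for each $g\in G(A_{s,\theta},T)$. If the $i$th coefficient of $g$ is zero, this is clear. Otherwise, choose rational points $\theta=\theta_0,\theta_1,\dots,\theta_q=0$ with $\|\theta_j-\theta_{j+1}\|_\infty\le s/2$. By regularity there are $g_j\in G(A_{s,\theta_j},T)$, with $g_0=g$, that all have the same $i$th coefficient. Each difference $g_j-g_{j+1}$ lies in $E_{T^-}$, and its transform vanishes on
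\[
A_{s,\theta_j}\cap A_{s,\theta_{j+1}}\supseteq A_{s/2,\theta_j}.
\]
Summing over $j$ gives $g-g_q\in\mathcal G(T^-)$. Since $P_{A_0}g_q=0$, the claim follows.

The matrix entries of $P_{Y(T)}$ are therefore almost surely unchanged by modifying finitely many cells. By Kolmogorov's zero-one law they are almost surely constant.

\subsection*{Step 3: Reduction to a deterministic subspace}

Define a deterministic, $\Gamma$-invariant subspace $Z$ by
\[
Z^\perp=\{h:\ h\perp\mathcal G(T)\text{ almost surely}\},
\]
and put $f(F)=\Dim P_FZ$ for measurable $F\subseteq\T^d$. By separability, $\mathcal G(T)\subseteq E_T\cap Z$ almost surely, and in particular $Y\subseteq P_{A_0}Z$. Conversely, if $h\perp Y$, then $P_{A_0}h\in Z^\perp$ by Step 2, so $h\perp P_{A_0}Z$. Hence $Y=P_{A_0}Z$. By (D2),
\[
\Dim G(A_{s,0},T)\le\Dim(\mathcal G(T)\cap\ker P_{A_0})=\Dim\mathcal G(T)-f(A_0).
\]
Since $A_0$ is compact, $|A_{s,0}\setminus A_0|\to0$ as $s\to0$. We obtain
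\begin{equation}\label{eq:key}
\Dim G(A_0,T)\le\Dim(E_T\cap Z)-f(A_0).
\end{equation}

We need two properties of $f$. First, (D2) gives
\begin{equation}\label{eq:incr}
f(F\cup C)-f(F)=\Dim P_C(Z\cap\ker P_F),
\end{equation}
so this increment can only decrease when $F$ is enlarged. Second, $f$ is translation invariant:
\begin{equation}\label{eq:inv}
f(F+\theta)=f(F).
\end{equation}

To prove \eqref{eq:inv}, let $F_1,F_2,\dots$ list every member of $\mathcal F$ infinitely often, and let $T_1,T_2,\dots$ be independent copies of $T$. For rational $\theta$ put
\[
Z_\ell^\theta=\sum_{j\le\ell}G(F_j+\theta,T_j)\subseteq Z .
\]
These spaces increase to $Z$ almost surely. Indeed, fix $F'\in\mathcal F$ and average the projections onto $G(F',T_j)$ over those $j$ with $F_j+\theta=F'$. By the strong law, applied to matrix entries, the averages converge weakly to $\E P_{G(F',T)}$. A vector orthogonal to every $Z_\ell^\theta$ is annihilated by all these expected projections, and so lies in $Z^\perp$.

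By (D2), $\Dim P_{F+\theta}Z_\ell^\theta$ is the dimension of $\bigoplus_{j\le\ell}G(F_j+\theta,T_j)$ minus that of its subspace on which $P_{F+\theta}\sum_jg_j=0$. Both spaces have the form treated in Lemma~\ref{translate}, so neither dimension depends on $\theta$. Letting $\ell\to\infty$ gives \eqref{eq:inv} for rational $\theta$. It extends to all $\theta$ because $|f(F)-f(F')|\le|F\triangle F'|$.

By \eqref{eq:key}, it remains to prove that $\Dim(E_T\cap Z)\le f(A_0)$ in each of the three cases.

\subsection*{Case 1: Condition (C1)}

The function $\phi(t)=f([0,t))$ is concave on $[0,1]$, by \eqref{eq:incr} and \eqref{eq:inv}. Since $Z$ is invariant under $B\Z$, there is a measurable family of subspaces $Z(\omega)\subseteq\mathbb C^B$, $0\le\omega<1/B$, such that $g\in Z$ if and only if $(\hat g(\omega+j/B))_{0\le j<B}\in Z(\omega)$ for almost every $\omega$~\cite{Hel}. Then $\phi(t)$ is the integral over $\omega$ of the rank, on $Z(\omega)$, of the coordinates $j$ with $\omega+j/B<t$. Adding one coordinate raises this rank by $0$ or $1$. So $\phi'\in\{0,1\}$ almost everywhere, and concavity forces $\phi(t)=\min(t,\Dim Z)$. Hence
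\[
f(A_0)=\min(|A_0|,\Dim Z)\ge\min(p,\Dim Z)\ge\Dim(E_T\cap Z).
\]

\subsection*{Case 2: Condition (C2)}

Put $Z_l=Z\cap V_l$, $Z_{-1}=\{0\}$ and $\pi_{J+1}=0$. Let $\Pi_l$ be the projection onto the atoms of level $l$. It maps $E_T\cap Z_l$ into $E_T\cap\Pi_lZ_l$, with kernel $E_T\cap Z_{l-1}$. The space $\Pi_lZ_l$ is deterministic and lies in level $l$, so (D3) and (D2) give
\[
\Dim(E_T\cap\Pi_lZ_l)\le\pi_l\Dim\Pi_lZ_l=\pi_l(\Dim Z_l-\Dim Z_{l-1}).
\]
Summing over $l$ yields
\begin{equation}\label{eq:levels}
\Dim(E_T\cap Z)\le\sum_{l=0}^J(\pi_l-\pi_{l+1})\Dim Z_l .
\end{equation}

Let $b$ be the side of $A_0$, and let $Q_l=[0,2^{l-J})^d$, so that $|Q_l|=\Dim V_l$. Choose an integer $L$ such that $bL$ and $2^{-J}L$ are integers. Order the cubes $C_j=(j+[0,1)^d)/L$, $j\in\{0,\dots,L-1\}^d$, lexicographically, and let $C_{<j}$ be the union of those before $C_j$. Put
\[
w(j)=f(C_{<j}\cup C_j)-f(C_{<j})=\Dim P_{C_j}(Z\cap\ker P_{C_{<j}}).
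\]
Let $\bar w$ be the function equal to $L^dw(j)$ on $C_j$. For $0\le v\le1$, let $\phi(v)$ be its integral over $[0,v^{1/d})^d$. We make three observations.

(a) \emph{The function $\phi$ is concave and nondecreasing.} Let $e$ be a coordinate vector such that $j+e$ is still an index. Translation by $e/L$ maps $C_j$ to $C_{j+e}$. It maps $C_{<j}$ into $C_{<j+e}$, because adding $e$ preserves the order and wrapping around the torus only moves a cube earlier. By \eqref{eq:incr} and \eqref{eq:inv}, $w(j+e)\le w(j)$. So $\bar w\ge0$ is nonincreasing in each coordinate. For almost every $v$, the derivative $\phi'(v)$ is the mean of $\bar w(v^{1/d}\omega)$ over the faces $\max_i\omega_i=1$ of the unit cube. It is therefore nonnegative and nonincreasing.

(b) \emph{We have $\phi(b^d)\le f(A_0)$.} By \eqref{eq:inv}, $f(A_0)=f([0,b)^d)$. Build $[0,b)^d$ by adding its cubes in order. By \eqref{eq:incr}, adding $C_j$ increases $f$ by at least $w(j)$.

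(c) \emph{We have $\Dim Z_l\le\phi(|Q_l|)$.} Repeated use of (D2) gives
\[
\Dim Z_l=\sum_j\Dim P_{C_j}(Z_l\cap\ker P_{C_{<j}}),
\]
and the $j$th term is at most $w(j)$. It is zero if $C_j\not\subseteq Q_l$. To see this, note that each $g\in V_l$ has $\hat g=h\hat\varphi_l$, where $h$ is periodic under $2^{l-J}\Z^d$. The trigonometric polynomial $\hat\varphi_l$ is nonzero almost everywhere. Modulo $2^{l-J}\Z^d$, the cube $C_j$ is congruent to an earlier cube inside $Q_l$. If $\hat g$ vanishes on that cube, then so does $h$, and hence $\hat g$ vanishes on $C_j$.

The weights $\pi_l-\pi_{l+1}$ are nonnegative, their sum is at most one, and $\sum_l(\pi_l-\pi_{l+1})|Q_l|=p$. Since $\phi(0)=0$, inequality \eqref{eq:levels} and Jensen's inequality give
\[
\Dim(E_T\cap Z)\le\sum_l(\pi_l-\pi_{l+1})\phi(|Q_l|)\le\phi(p)\le\phi(b^d)\le f(A_0).
\]

\subsection*{Case 3: Condition (C3)}

Since $Z$ is deterministic, (D3) gives $\Dim(E_T\cap Z)\le\Tr(P_{E_T}P_Z)\le(\max_rp_r)\Dim Z$. By \eqref{eq:inv} and (D3),
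\[
f(A_0)=\int_{\T^d}f(A_0+\theta)\,d\theta\ge\int_{\T^d}\Tr(P_ZP_{A_0+\theta})\,d\theta=|A_0|\Dim Z .
\]
As $\max_rp_r=p<|A_0|$, this completes the proof of Theorem~\ref{up}. \qed

\section{Proof of Theorem~\ref{main}}\label{app:main}

We return to $\Z_n^d$. Constants $C$ depend only on the model, unless a subscript shows otherwise. Let $b_t(I)$ be the number of eigenvalues of $\Phi_I^*\Phi_I$ below $t^2$. By the min-max principle it is nondecreasing in $I$.

\begin{lemma}\label{small}
Assume $p<\delta$ and one of {\rm(C1)--(C3)}. For every $\beta>0$ there is $t>0$ such that $\E\,b_t(T)\le\beta N$ for all large $n$.
\end{lemma}

\begin{proof}
Choose a compact $A\subseteq\Omega$ with $|A|>p$, which is a cube under (C1) or (C2). Choose a continuous function $\chi$ that is positive on $A$ and satisfies $0\le\chi\le m^{-d}|a|^2$. On $\Z^d$ or on $\Z_n^d$, let $X$ be the multiplier with symbol $\chi$, let $\Pi$ be the projection onto the active atoms, and put $\Lambda=\Pi X\Pi+1-\Pi$.

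On $\Z^d$ we have $\ker\Lambda\subseteq G(A,T)=\{0\}$ by Theorem~\ref{up}. So the spectral measure $\mu$ of $\Lambda$ with respect to $\Tr$ has no atom at zero. Let $\mu_n$ be the expected empirical eigenvalue distribution of $\Lambda$ on $\Z_n^d$. If $\chi$ is replaced by a real trigonometric polynomial, then $\Lambda$ has finite range, and each moment of $\mu_n$ equals that of $\mu$ for large $n$. By uniform approximation the moments converge for our $\chi$ as well. The supports are bounded, so $\mu_n\to\mu$ weakly. By \eqref{eq:gram},
\[
\limsup_n N^{-1}\E\,b_t(T)\le\limsup_n\mu_n([0,t^2])\le\mu([0,t^2]),
\]
and the right side tends to zero with $t$.
\end{proof}

Fix $C_0\ge1$ such that the event $\mathcal B=\{\|c\|_2\le C_0\sqrt N\}$ has probability tending to one.

\begin{lemma}\label{volume}
Condition on $T$. Let $W\subseteq\R^T$ be a subspace of dimension at least $\kappa N$, and let $0<\alpha\le1$. If a Borel set $D\subseteq\R^T$ meets every translate of $W$ in a set of diameter at most $\alpha\sqrt N$, then $\Pr(\{c_T\in D\}\cap\mathcal B)\le C^N\alpha^{\kappa N}$.
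\end{lemma}

\begin{proof}
The density of $c_T$ is at most $C^N$. In any dimension a ball of radius $\sqrt N$ has volume at most $e^{\pi N}$, because $\int e^{-\pi|v|^2}dv=1$. Integrating first along $W$ and then over $W^\perp$ bounds the relevant volume by $\alpha^{\kappa N}e^{\pi N}\cdot C_0^Ne^{\pi N}$.
\end{proof}

\subsection*{Step 1: The support}

Assume $p<\delta$. Call a set $I$ \emph{admissible} if $|I|\le|T|$ and $\dist(\Phi c,\range\Phi_I)\le2\sigma\sqrt N$. When $\|\eta\|_2\le\sigma\sqrt N$, the set $T$ is feasible in line 1 of Algorithm~\ref{alg}, so the chosen set is admissible. We claim that for every $\gamma>0$, all small enough $\sigma$ and all large $n$,
\begin{equation}\label{eq:supp}
\E\max_{I\text{ admissible}}|I\triangle T|\le4\gamma N .
\end{equation}

Choose $q\in(0,1)$ with $p+q(1-p)<\delta$, and put $\kappa=q\gamma/2$. Let $U$ contain each atom independently with probability $q$, independently of $T$. The support $T\cup U$ satisfies the hypotheses of Lemma~\ref{small}, so there is $t>0$ with $\E\,b_t(T\cup U)\le\gamma\kappa N$. With probability at least $1-\gamma$, the set $T$ then satisfies $\E_U\,b_t(T\cup U)\le\kappa N$. Fix such a $T$.

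Let $I$ satisfy $|I|\le|T|$ and $|T\setminus I|\ge\gamma N$. Let $R_I$ be the projection onto $(\range\Phi_I)^\perp$, and let $k(I)$ be the number of singular values of $R_I\Phi_T$ that are at least $t$. Put $T'=T\cup(U\cap I)$. The matrix $\Phi_{T'}$ has at least $|T'|-b_t(T\cup U)$ singular values that are at least $t$. Multiplying it by $R_I$ is a perturbation of rank at most $|I|$, and annihilates the columns outside $T$. Hence $k(I)\ge|T'|-|I|-b_t(T\cup U)$ for every $U$. Averaging over $U$ gives
\[
k(I)\ge|T|-|I|+q|I\setminus T|-\kappa N\ge q|T\setminus I|-\kappa N\ge\kappa N .
\]

The set $I$ is admissible only if $\|R_I\Phi_Tc_T\|_2\le2\sigma\sqrt N$. Apply Lemma~\ref{volume} with $\alpha=4\sigma/t$ and with $W$ spanned by the first $k(I)$ right singular vectors of $R_I\Phi_T$. The probability that $\mathcal B$ holds and some such $I$ is admissible is at most $(2C)^N(4\sigma/t)^{\kappa N}$. This tends to zero if $\sigma$ is small. So with probability at least $1-2\gamma$, every admissible $I$ has $|I\triangle T|\le2|T\setminus I|\le2\gamma N$. This proves \eqref{eq:supp}.

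\subsection*{Step 2: The coefficients}

Let $0<\beta<1$. Now take $t$ from Lemma~\ref{small} for this $\beta$, and set $\lambda=t^2\sqrt\beta$. Let $c'$ be the projection of $c_T$ onto the eigenvectors of $\Phi_T^*\Phi_T$ with eigenvalue below $t^2$. By the singular value decomposition,
\[
c_T=c'+\Phi_T^*\xi,\qquad\|\xi\|_2\le\|c\|_2/t,\qquad\|\Phi c'\|_2\le t\|c'\|_2 ,
\]
where, given $T$, the vector $\xi$ is linear in $c_T$. The entries of $c_T$ are independent and centered, so $\E\|c'\|_2^2\le C\beta N$. Put $g=\Phi^*\xi$. Given $T$, each entry of $g$ is a linear form in $c_T$ of norm at most $C/t$. The fourth moment assumption gives $\E\|g\|_4^4\le Ct^{-4}N$.

Let $I$ be the set chosen by the algorithm. Write $g_I$ for $g$ with its entries outside $I$ set to zero, and put $v=g_T-g_I$. Then
\[
c=g_I+c'+v,\qquad\|v\|_2\le|I\triangle T|^{1/4}\|g\|_4 .
\]
The matrix $L_I=(\Phi_I^*\Phi_I+\lambda)^{-1}\Phi_I^*$ has norm at most $\lambda^{-1/2}$. Since $g_I=\Phi_I^*\xi$, we have $L_I\Phi g_I=g_I-\lambda L_I\xi$. Therefore
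\[
\hat c-c=L_I(\Phi c'+\Phi v+\eta-\lambda\xi)-c'-v,
\]
and
\[
\|\hat c-c\|_2\le(1+\beta^{-1/4})\|c'\|_2+\beta^{1/4}\|c\|_2+C_\beta(\|v\|_2+\sigma\sqrt N).
\]
By \eqref{eq:supp} and the Cauchy--Schwarz inequality, $\E\sup_\eta\|v\|_2^2\le C_\beta\sqrt\gamma\,N$. Hence
\[
\E\sup_\eta\|\hat c-c\|_2^2\le\big(C\sqrt\beta+C_\beta(\sqrt\gamma+\sigma^2)\big)N .
\]
Choosing $\beta$, then $\gamma$, then $\sigma$ small enough proves \eqref{eq:main}.

\subsection*{Step 3: Decoding by tiles}

Choose a smooth, real, even function $\tilde a$ with compact support in $\Omega$, whose passband is a finite union of open cubes and has measure greater than $p$. Under (C1) or (C2), take a single cube. Let $\tilde H$ be the corresponding filter, and let $\tilde h\in\ell^1(\Z^d)$ be its kernel. Applying the multiplier $m^d\tilde a/a$ (zero outside $\Omega$) to $S^*y$ takes $O(N\log N)$ operations and produces
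\[
\tilde y=\tilde Hx+\tilde\eta,\qquad\|\tilde\eta\|_2\le C\|\eta\|_2 .
\]
Apply \eqref{eq:main} to $\tilde H$, with $m=1$ and accuracy $\epsilon/2$. This gives parameters $\sigma_1,\lambda_1$ that work on every sufficiently large torus.

Let $n_1$ be a large multiple of $B$, independent of $n$. Cut $\Z_n^d$ into tiles of side $n_1$ aligned with the cells, leaving $o(N)$ coefficients that we estimate by zero. For a tile $Q$, let $c^Q$ be the coefficients of its cells. They follow our model on $\Z_{n_1}^d$, and we let $x^Q$ be the image they define there. Write
\[
\tilde y|_Q=\tilde Hx^Q+e^Q+\tilde\eta|_Q .
\]
The images $x$ and $x^Q$ agree on $Q$ except within a bounded distance of its boundary, and their pixels have bounded variance. At a pixel $u$ at distance $\ell$ from the boundary, therefore, $(\E|e^Q(u)|^2)^{1/2}\le C\sum_{|v|\ge\ell-C}|\tilde h(v)|$. It follows that $\E\sum_Q\|e^Q\|_2^2\le\zeta N$, where $\zeta\to0$ as $n_1\to\infty$.

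Run Algorithm~\ref{alg} on each $\tilde y|_Q$, with parameters $\sigma_1,\lambda_1$. The total cost is $O(N)$. Call $Q$ noisy if $\|e^Q+\tilde\eta|_Q\|_2>\sigma_1n_1^{d/2}$. The other tiles contribute at most $\epsilon N/2$ to the left side of \eqref{eq:main}. Put $\Sigma=\sum_Q\|e^Q\|_2^2+\sigma^2N$. The noisy tiles contain at most $C\Sigma/\sigma_1^2$ coefficients, and on each tile the output has norm at most $\lambda_1^{-1/2}\|\tilde y|_Q\|_2$. Their total squared error is thus at most
\[
C_\epsilon\Big(\Sigma+\sum_{Q\text{ noisy}}\|c^Q\|_2^2\Big)\le C_\epsilon\big(\Sigma+\Sigma^{1/2}\|c\|_4^2\big).
\]
This bound does not depend on $\eta$. Its expectation is below $\epsilon N/4$ if $n_1$ is large and $\sigma$ is small. Part (i) is proved.

\subsection*{Step 4: The converse}

Let $\Phi$ be any matrix such that $\dim\ker\Phi_T\ge\kappa N$ with probability tending to one, for some $\kappa>0$. Given $T$, the output of a decoder is constant on each translate of $W=\ker\Phi_T$. The set of $c_T$ on which its squared error is at most $\epsilon N$ therefore satisfies the hypothesis of Lemma~\ref{volume} with $\alpha=2\sqrt\epsilon$. The probability of such an error is at most $C^N(2\sqrt\epsilon)^{\kappa N}+o(1)$, which tends to zero for small $\epsilon$. If $\Phi$ has rank $M$ and $p>\delta$, then $\dim\ker\Phi_T\ge|T|-M$, and we may take $\kappa=(p-\delta)/2$. This proves part (ii). \qed

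\begin{thebibliography}{99}
\bibitem{AHP} B.~Adcock, A.~C.~Hansen and C.~Poon, ``On optimal wavelet reconstructions from Fourier samples: linearity and universality of the stable sampling rate,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~36, 2014.
\bibitem{AHPR} B.~Adcock, A.~C.~Hansen, C.~Poon and B.~Roman, ``Breaking the coherence barrier: a new theory for compressed sensing,'' \emph{Forum Math. Sigma}, vol.~5, 2017.
\bibitem{AFST} G.~S.~Alberti, A.~Felisi, M.~Santacesaria and S.~I.~Trapasso, ``Compressed sensing for inverse problems II: applications to deconvolution, source recovery, and MRI,'' arXiv:2501.01929.
\bibitem{AL} D.~Aldous and R.~Lyons, ``Processes on unimodular random networks,'' \emph{Electron. J. Probab.}, vol.~12, 2007.
\bibitem{AB} W.~O.~Amrein and A.~M.~Berthier, ``On support properties of $L^p$-functions and their Fourier transforms,'' \emph{J. Funct. Anal.}, vol.~24, 1977.
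\bibitem{CFG} E.~J.~Cand\`es and C.~Fernandez-Granda, ``Towards a mathematical theory of super-resolution,'' \emph{Comm. Pure Appl. Math.}, vol.~67, 2014.
\bibitem{CDN} G.~Chen, A.~Divekar and D.~Needell, ``Guaranteed sparse signal recovery with highly coherent sensing matrices,'' arXiv:1311.0314.
\bibitem{CNB} M.~S.~Crouse, R.~D.~Nowak and R.~G.~Baraniuk, ``Wavelet-based statistical signal processing using hidden Markov models,'' \emph{IEEE Trans. Signal Process.}, vol.~46, 1998.
\bibitem{DN} L.~Demanet and N.~Nguyen, ``The recoverability limit for superresolution via sparsity,'' arXiv:1502.01385.
\bibitem{DB} N.~Diab and D.~Batenkov, ``Spectra of multivariate Vandermonde matrices and min-max error bounds for the high-dimensional super-resolution problem,'' arXiv:2610.24670.
\bibitem{Don} D.~L.~Donoho, ``Superresolution via sparsity constraints,'' \emph{SIAM J. Math. Anal.}, vol.~23, 1992.
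\bibitem{DJM} D.~L.~Donoho, A.~Javanmard and A.~Montanari, ``Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing,'' \emph{IEEE Trans. Inform. Theory}, vol.~59, 2013.
\bibitem{Hel} H.~Helson, \emph{Lectures on Invariant Subspaces}. Academic Press, 1964.
\bibitem{JM} A.~Javanmard and A.~Montanari, ``Subsampling at information theoretically optimal rates,'' arXiv:1202.2525.
\bibitem{KW} F.~Krahmer and R.~Ward, ``Stable and robust sampling strategies for compressive imaging,'' \emph{IEEE Trans. Image Process.}, vol.~23, 2014.
\bibitem{KKM} S.~Kudekar, S.~Kumar, M.~Mondelli, H.~D.~Pfister, E.~\c{S}a\c{s}o\u{g}lu and R.~Urbanke, ``Reed--Muller codes achieve capacity on erasure channels,'' \emph{IEEE Trans. Inform. Theory}, vol.~63, 2017.
\bibitem{Li} W.~Li, ``Nonharmonic multivariate Fourier transforms and matrices: condition numbers and hyperplane geometry,'' arXiv:2407.10313.
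\bibitem{Lin} P.~A.~Linnell, ``Von Neumann algebras and linear independence of translates,'' \emph{Proc. Amer. Math. Soc.}, vol.~127, 1999.
\bibitem{Luck} W.~L\"uck, \emph{$L^2$-Invariants: Theory and Applications to Geometry and $K$-Theory}. Springer, 2002.
\bibitem{MC} V.~I.~Morgenshtern and E.~J.~Cand\`es, ``Super-resolution of positive sources: the discrete setup,'' \emph{SIAM J. Imaging Sci.}, vol.~9, 2016.
\bibitem{Rom} J.~Romberg, ``Compressive sensing by random convolution,'' \emph{SIAM J. Imaging Sci.}, vol.~2, 2009.
\bibitem{WV} Y.~Wu and S.~Verd\'u, ``R\'enyi information dimension: fundamental limits of almost lossless analog compression,'' \emph{IEEE Trans. Inform. Theory}, vol.~56, 2010.
\end{thebibliography}

\end{document}
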